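# Sharp Eigenvalue Counts for Local, Decoupling-Preserving Preconditioners of Block Tridiagonal Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel solvers for optimal control problems apply the preconditioned conjugate gradient (PCG) method to block tridiagonal systems with $N$ blocks of size $n$. Yang, Ohtsuka, Plancher and Jones showed that the best members of their multi-splitting family leave about $Nn/2$ distinct eigenvalues. We study all positive definite approximate inverses that have block half-bandwidth $w$, are computed continuously from data within $r$ stages, and do not couple unknowns that the system leaves disconnected. For $N\ge w+2r+2$, each leaves at least $n\lceil (N-2r-1)/(w+1)\rceil$ distinct eigenvalues on some matrix, and on almost every matrix if its formula is analytic. For $w=1$, $r=0$ and even $N\ge4$, the known 50% reduction is therefore exactly optimal in this class. For every $w\ge1$, a stair preconditioner with unequal steps and $r=w-1$ meets the bound to within $n+1$. We also show that, for fixed $w$ and $r$, each such preconditioner admits a system on which PCG makes arbitrarily little progress during $Nn/(w+1)-O(n)$ iterations.

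## I. Introduction

GPU solvers for model predictive control reduce each Newton step to a symmetric positive definite (s.p.d.) block tridiagonal system and solve it by PCG [1]. To keep the method parallel, they assemble a banded approximate inverse from neighboring blocks. The symmetric stair preconditioner of Bu and Plancher [2] is of this kind. Yang et al. [3] embed it in a family of polynomial preconditioners and prove that, within the family, the least number of distinct eigenvalues is about $Nn/2$ at every polynomial order. This number bounds the PCG iteration count in exact arithmetic. The revised version of [3] notes, in Remark 3.2, that its optimality claim does not extend to other methods such as Gauss–Seidel or Schwarz.

The lower bounds that we know do not say whether halving is a real barrier. Graph distance bounds the number of distinct eigenvalues [4, Thm. 3.2] and the number of CG iterations [5]. For half-bandwidth $w$, that argument gives only $N/(w+1)$, since information has crossed the horizon after that many steps. With $w=1$ and the dimensions used in [3], this is 15, against an upper bound of 300. Results on optimal block scaling [6] and on domain decomposition [7] concern condition numbers. Matrix-vector query bounds [8] do not cover methods that read the matrix entries.

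We close this factor-$n$ gap for the preconditioners described in the abstract, which we call *$(w,r)$-rules*. The contributions are:

1. A lower bound of $n\lceil (N-2r-1)/(w+1)\rceil$ on the worst-case eigenvalue count of every $(w,r)$-rule, for $N\ge w+2r+2$ (Theorem III.1).
2. A lower bound of $n\lfloor N/(s+1)\rfloor$ that needs no bandwidth, locality or decoupling assumption. It holds for rational formulas that invert at most $s$ consecutive stages and keep the smallest eigenvalue above a fixed multiple of that of block Jacobi (Theorem III.2).
3. A "wide stair" that matches these bounds to within $n+1$ and $1$, for $r=w-1$ and $s=w$ respectively. At the bandwidth of the best $m$-step preconditioner of [3], it leaves asymptotically $m$ times fewer distinct eigenvalues (Theorem III.3).
4. Proofs that the leading term $Nn/(w+1)$ survives the tuning of a fixed number of parameters in a rational family of $(w,r)$-rules (Theorem III.4), and that it bounds the worst-case PCG iteration count from below at every relative tolerance less than one (Theorem IV.1).

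## II. Preliminaries

### A. Symmetric positive definite block tridiagonal matrices

Let $\mathcal T_N$ be the set of s.p.d. block tridiagonal matrices with diagonal blocks $D_1,\dots,D_N$ and superdiagonal blocks $O_1,\dots,O_{N-1}$, all $n\times n$. It is open and convex in the space of its free entries, and "almost every" refers to Lebesgue measure there.

A block index is a *stage*. A *window* $W$ is a set of consecutive stages, and $A_W$ is the corresponding principal submatrix. We write $\sigma(X)$ for the set of eigenvalues of $X$ and $d(X)=|\sigma(X)|$.

The Laplacian $\mathcal L_k$ of the path on $k$ vertices is defined by $z^{\mathrm T}\mathcal L_kz=\sum_{i<k}(z_i-z_{i+1})^2$. It is positive semidefinite with nullity one, and its proper principal submatrices are s.p.d.

### B. Polynomial preconditioning

Throughout, $P$ denotes an s.p.d. approximation of $A^{-1}$. If PCG for $Az=b$ starts at zero, its error after $k$ steps is $p(PA)z$ for a polynomial with $\deg p\le k$ and $p(0)=1$. It terminates within $d(PA)$ steps [9]. All statements assume exact arithmetic.

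Put $B_d=\operatorname{diag}(D_1,\dots,D_N)$ and $J=I-B_d^{-1}A$. Changing the sign of every other stage shows that $\sigma(J)=-\sigma(J)$. Hence the spectral radius satisfies $\rho(J)=1-\lambda_{\min}(B_d^{-1}A)<1$. For $a\in[0,1]$, the family of [3] can be written as

$$
G_a=(I+aJ)B_d^{-1},\qquad H_a=(1-a)J+aJ^2,\qquad M_{a,m}^{-1}=\sum_{k=0}^{m-1}H_a^kG_a. \tag{1}
$$

These preconditioners are s.p.d. and satisfy $M_{a,m}^{-1}A=I-H_a^m$. The symmetric stair is $G_1$. By [3], $d(M_{1,m}^{-1}A)$ is at most $Nn/2$ for even $N$, and at most $n\lfloor N/2\rfloor+1$ for odd $N$.

### C. Local rules

**Definition II.1.** A *rule* is a continuous map $A\mapsto P(A)$ from $\mathcal T_N$ to the s.p.d. matrices of order $Nn$. For integers $w,r\ge0$, it is a *$(w,r)$-rule* if it satisfies:

- **(R1) Bandwidth.** The block $P_{ij}$ is zero when $|i-j|>w$.
- **(R2) Locality.** For $i\le j$, the block $P_{ij}$ depends only on $A_W$, where $W=[i-r,j+r]\cap[1,N]$.
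- **(R3) Decoupling.** If the $Nn$ scalar unknowns are partitioned so that $A$ has no nonzero entry between different parts, then neither has $P(A)$.

The formula may change from stage to stage. It may use individual entries, norms, determinants, or any other continuous function of the local data.

Condition (R3) holds whenever the rule is indifferent to sign conventions, meaning $P(\Sigma A\Sigma)=\Sigma P(A)\Sigma$ for all diagonal sign matrices $\Sigma$. It is also preserved by sums, products, inverses, and setting a fixed pattern of entries to zero.

Block Jacobi is a $(0,0)$-rule, and $G_a$ is a $(1,0)$-rule. The matrix $M_{a,m}^{-1}$ is a polynomial of degree at most $2m-1$ in $J$, multiplied by $B_d^{-1}$, so it is a $(2m-1,m-1)$-rule. One-level additive Schwarz on windows of at most $w+1$ stages is a $(w,w)$-rule.

We abbreviate

$$
h=w+2r+2,\qquad q(L)=\left\lceil\frac{L-2r-1}{w+1}\right\rceil . \tag{2}
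$$

### D. Two classical lemmas

**Lemma II.1.** Let $X(A)$ be a real analytic matrix function on $\mathcal T_N$ with real eigenvalues. Then $d(X(A))$ equals its maximum for almost every $A$.

*Proof.* Let $X$ have order $\ell$. Hermite's matrix $[\operatorname{tr}X^{i+j}]_{0\le i,j<\ell}$ equals $V\operatorname{diag}(m_i)V^{\mathrm T}$, where $V$ is the Vandermonde matrix of the distinct eigenvalues and the $m_i$ are their multiplicities. Its rank is therefore $d(X)$. Its minors are analytic on the connected set $\mathcal T_N$, so a minor that is nonzero somewhere vanishes only on a null set. ∎

**Lemma II.2.** Let $U_1,\dots,U_p$ be disjoint real intervals, let $m_i>0$, and let $a_i,b_i,c_i,e_i\in U_i$. If

$$
\sum_{i=1}^p m_i\,(a_i^k+b_i^k-c_i^k-e_i^k)=0\qquad\text{for }k=1,\dots,2p,
$$

then $\{a_i,b_i\}=\{c_i,e_i\}$ as multisets for every $i$.

This is an instance of the sign-change argument for Chebyshev systems [10]. A proof is in the Appendix.

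## III. Eigenvalue Counts of Local Preconditioners

In this section we prove the two lower bounds and construct a preconditioner that meets both. We then allow parameters tuned to the matrix.

### A. Spectrum analysis of local rules

Fix a $(w,r)$-rule with $N\ge h$, and write $q=q(N)$. Also fix a finite set $F\subset\mathbb R$ of values that will not be counted. It is needed only in Section III-D.

Call $A\in\mathcal T_N$ *split* if all its blocks are diagonal. The unknowns in position $c$ of their stage then form *channel* $c$. After a permutation, $A$ is a direct sum of $N\times N$ tridiagonal matrices $A^{(1)},\dots,A^{(n)}$. By (R3), $P(A)$ is a direct sum of corresponding matrices $P^{(c)}$. Put $T^{(c)}=P^{(c)}A^{(c)}$.

Each $P^{(c)}$ may depend on all channels, so the rule can try to make different channels share eigenvalues. To count each eigenvalue once, define

$$
\pi_c(A)=\Big|\sigma(T^{(c)})\setminus\Big(F\cup\bigcup_{c'>c}\sigma(T^{(c')})\Big)\Big|,
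\qquad\text{so that}\qquad
|\sigma(PA)\setminus F|=\sum_{c=1}^n\pi_c(A). \tag{3}
$$

By continuity of eigenvalues, $\pi_c$ cannot decrease under a sufficiently small perturbation of $A$ among split matrices.

The next lemma is the main step. Its idea is that a connected channel must have many eigenvalues that respond to both ends of the horizon, whereas no eigenvalue of a diagonal channel can do so.

**Lemma III.1.** Let $A$ be split. Suppose that all superdiagonal entries of $A^{(c)}$ are nonzero and that $A^{(c')}$ is diagonal for all $c'>c$. Then $\pi_c\ge q$ can be achieved by an arbitrarily small change of the first and last diagonal entries of $A^{(c)}$.

*Proof.* Call these entries $x$ and $y$. Let them range over an arbitrarily small open rectangle around their given values on which $A$ is s.p.d. Suppose that $\pi_c\le q-1$ throughout this rectangle.

*Step 1: no entry of $P$ depends on both ends.* By (R2), a block $P_{ij}$ with $i\le j$ can depend on $x$ only if $i\le r+1$, and on $y$ only if $j\ge N-r$. If both hold, then $j-i\ge N-2r-1>w$ and the block is zero. So every entry of $P$ is a function of $x$ alone or of $y$ alone.

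For $c'>c$, (R3) makes $T^{(c')}$ diagonal. Let $\Theta$ be a diagonal matrix listing the diagonal entries of these matrices and the elements of $F$. Every entry of $\Theta$ is a function of $x$ alone or of $y$ alone.

*Step 2: eigenvalue branches.* Choose $(x_0,y_0)$ in the rectangle to maximize $d(T^{(c)}\oplus\Theta)$. Surround the distinct eigenvalues at that point by disjoint open intervals $U_i$.

Restrict to a smaller rectangle around $(x_0,y_0)$ on which two things hold: each diagonal entry of $\Theta$ stays in its interval, and $T^{(c)}$ has a constant number $m_i$ of eigenvalues in $U_i$, counted with multiplicity. Each $U_i$ still contains an eigenvalue of $T^{(c)}\oplus\Theta$. By maximality it contains exactly one distinct eigenvalue, which we call $\lambda_i(x,y)$.

Call $i$ *shared* if $U_i$ contains a diagonal entry of $\Theta$, and *private* otherwise. There are $\pi_c\le q-1$ private indices, each with $m_i>0$. For shared $i$, Step 1 shows that $\lambda_i$ depends on one variable only.

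*Step 3: low powers do not link the ends.* For a function $f$, put

$$
\Delta f=f(x,y)+f(x_0,y_0)-f(x,y_0)-f(x_0,y).
$$

This vanishes if $f$ depends on one variable only.

Expand $\operatorname{tr}(T^{(c)})^k$ into products of entries. Each term follows a closed walk on the stages, with $k$ steps of length at most $w$ and $k$ steps of length at most one. A term can depend on both $x$ and $y$ only if its walk visits a stage $\le r+1$ and a stage $\ge N-r$. This requires $k(w+1)\ge2(N-2r-1)$, which by (2) fails for $k\le2(q-1)$. Shared indices contribute nothing to $\Delta$, so

$$
0=\Delta\operatorname{tr}(T^{(c)})^k=\sum_{i\text{ private}}m_i\,\Delta(\lambda_i^k),\qquad 1\le k\le 2(q-1).
$$

Lemma II.2 gives, for every private $i$, the multiset identity

$$
\{\lambda_i(x,y),\lambda_i(x_0,y_0)\}=\{\lambda_i(x,y_0),\lambda_i(x_0,y)\}.
$$

It holds trivially for shared $i$. Since $\det T^{(c)}=\prod_i\lambda_i^{m_i}$, there are positive functions $\phi,\psi$ with

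$$
\det P^{(c)}\,\det A^{(c)}=\phi(x)\psi(y). \tag{4}
$$

*Step 4: the determinant cannot factor.* By Step 1, each term in the Leibniz expansion of $\det P^{(c)}$ is a function of $x$ times a function of $y$. By (4), the functions $x\mapsto1/\det A^{(c)}(x,y)$, indexed by $y$, then span a space of dimension at most $N!$.

On the other hand, eliminating the interior unknowns of $A^{(c)}$ gives

$$
\det A^{(c)}=\gamma\big((x-\xi)(y-\eta)-\beta^2\big),\qquad y>\eta,
$$

with constants $\gamma,\xi,\eta,\beta$. Here $\gamma>0$ is the interior determinant, and $\pm\beta\gamma$ is the product of the superdiagonal entries. Thus $\beta\ne0$.

The function indexed by $y$ is therefore a nonzero multiple of

$$
\frac1{x-\xi-\beta^2/(y-\eta)} .
$$

Different values of $y$ give different poles, so these infinitely many functions are linearly independent on every interval. This is a contradiction. ∎

**Theorem III.1.** Let $P$ be a $(w,r)$-rule with $N\ge w+2r+2$, and let $F\subset\mathbb R$ be finite. There is a nonempty open set of $A\in\mathcal T_N$ on which

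$$
d(PA)\ \ge\ |\sigma(PA)\setminus F|\ \ge\ n\left\lceil\frac{N-2r-1}{w+1}\right\rceil. \tag{5}
$$

If the rule is real analytic, then (5) holds for almost every $A\in\mathcal T_N$.

*Proof.* Start from $A=I$ and treat the channels in the order $c=1,\dots,n$. Give $A^{(c)}$ small nonzero entries on its first off-diagonals, and apply Lemma III.1 to obtain $\pi_c\ge q$. Make both changes so small that $A$ stays s.p.d. and $\pi_1,\dots,\pi_{c-1}$ do not decrease.

After $n$ steps, (3) gives (5). It persists in a neighborhood in $\mathcal T_N$ by continuity. For an analytic rule, apply Lemma II.1 to $PA\oplus\operatorname{diag}(F)$. ∎

**Remark III.1.** For $(w,r)=(1,0)$ and $N\ge3$, the bound is $n\lfloor N/2\rfloor$. The count of [3] is therefore optimal among $(1,0)$-rules, exactly for even $N$ and to within one for odd $N$. Although the proof uses diagonal blocks, the conclusion for analytic rules covers almost every matrix with dense blocks.

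### B. Spectrum analysis of rules with small pivots

Raising $m$ in (1) widens the band but does not bring the generic count below $n\lfloor N/2\rfloor$. We now trace this to the fact that only single blocks are inverted.

**Definition III.1.** A rule has *pivot size* $s\ge1$ if its entries are rational functions of the entries of $A$ with a common denominator $\delta$ of the following kind: $\delta(A)\neq0$ for every symmetric block tridiagonal $A$ whose windows of at most $s$ stages are all s.p.d.

Any polynomial formula in the entries of $A$ and of the inverses $A_W^{-1}$, $|W|\le s$, has this form.

**Theorem III.2.** Let $P$ be a rule with pivot size $s$, not necessarily satisfying (R1)–(R3). Suppose that, for some $c_0>0$,

$$
\lambda_{\min}(PA)\ge c_0\,\lambda_{\min}(B_d^{-1}A)\qquad\text{for all }A\in\mathcal T_N. \tag{6}
$$

Then $d(PA)\ge n\lfloor N/(s+1)\rfloor$ for almost every $A\in\mathcal T_N$.

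*Proof.* Let $\mathcal R$ be the ring of real polynomials in the free entries of $A$, with $1/\delta$ adjoined. It is a unique factorization domain. Let $\mu\in\mathcal R[\lambda]$ be the product of the distinct monic irreducible factors of $\chi(\lambda)=\det(\lambda I-PA)$, and put $e=\deg\mu$.

At every $A\in\mathcal T_N$, the roots of $\mu$ are the eigenvalues of $PA$. By Gauss's lemma, $\mu$ has no repeated factor over the fraction field of $\mathcal R$, so its discriminant is not identically zero. Hence $d(PA)=e$ almost everywhere.

The polynomial $\det A$ has no repeated factor. Indeed, it has degree one in each diagonal entry, so a repeated factor would involve no diagonal entry. It would then divide the coefficient of the product of all diagonal entries, which is 1. Now $\det A$ divides $\chi(0)$, which divides $\mu(0)^{Nn}$. It follows that

$$
\mu(0)/\det A\in\mathcal R. \tag{7}
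$$

Let $A_0$ be the direct sum of $\lfloor N/(s+1)\rfloor$ copies of $\mathcal L_{s+1}\otimes I_n$ and an identity on the remaining stages. Its nullity is $\nu=n\lfloor N/(s+1)\rfloor$. Its windows of at most $s$ stages are s.p.d., so $\delta(A_0)\ne0$.

Along $A=A_0+tI$, (7) gives $\mu(0)=O(t^\nu)$ as $t\downarrow0$. For $0<t\le1$ we also have $A\succeq tI$ and $B_d\preceq3I$. By (6), every root of $\mu$ is then at least $c_0t/3$, so $|\mu(0)|\ge(c_0t/3)^e$. Therefore $e\ge\nu$. ∎

**Remark III.2.** The family (1) has pivot size one. It satisfies (6) with $c_0=1$, because $\rho(H_a)\le\rho(J)$.

Symmetric block Gauss–Seidel also has pivot size one, although its inverse is dense. It is given by $P^{-1}=(B_d+E)B_d^{-1}(B_d+E)^{\mathrm T}$, where $E$ is the strictly lower block part of $A$. Since $\|B_d^{-1/2}EB_d^{-1/2}\|_2<1$, we have $P^{-1}\preceq4B_d$, and (6) holds with $c_0=1/4$.

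Condition (6) cannot simply be omitted: the polynomial rule $P=\operatorname{adj}A$ has $d(PA)=1$.

### C. Optimal case: the wide stair

The construction applies the symmetric stair formula of [2], which builds on Lu's stair matrices [11], to a partition with unequal parts. Its spectral analysis is the classical two-color reduction [12], as used in Schur complement methods [9]. What is new is that it meets the lower bounds.

Fix $1\le w<N$. Let $\Gamma$ be the set of stages divisible by $w+1$, which we call *risers*. The remaining stages form runs of length at most $w$, which we call *treads*. Let $B$ be the block diagonal part of $A$ for the partition into risers and treads, and put $C=B-A$. The *wide stair* is

$$
S_w=B^{-1}+B^{-1}CB^{-1}. \tag{8}
$$

For $w=1$ this is $G_1$.

**Theorem III.3.** For $1\le w<N$:

1. $S_w$ is a $(w,w-1)$-rule with pivot size $w$.
2. For every $A\in\mathcal T_N$, we have $\sigma(S_wA)\subset(0,1]$ and $d(S_wA)\le n\lfloor N/(w+1)\rfloor+1$.
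3. $S_w$ satisfies (6) with $c_0=1$. For odd $w$, also $\lambda_{\min}(S_wA)\ge\lambda_{\min}(G_1A)$.

*Proof.* The matrix $C$ only couples a riser to an adjacent tread. Let $\Sigma$ be $I$ on treads and $-I$ on risers. Then $B+C=\Sigma A\Sigma$, so $S_w=B^{-1}(B+C)B^{-1}$ is s.p.d.

A nonzero block of (8) lies within one part, or joins a tread to an adjacent riser. It depends only on the one or two parts involved, which gives (R1) and (R2) with $r=w-1$. The operations in (8) preserve (R3), and only treads and risers are inverted. This proves Point 1.

With the treads ordered first,

$$
B^{-1/2}CB^{-1/2}=\begin{bmatrix}0&Z\\Z^{\mathrm T}&0\end{bmatrix},
$$

where $Z$ has $n|\Gamma|$ columns. Thus $S_wA=I-(B^{-1}C)^2$ is similar to $(I-ZZ^{\mathrm T})\oplus(I-Z^{\mathrm T}Z)$. Its spectrum lies in $\{1\}\cup\sigma(I-Z^{\mathrm T}Z)$, which proves Point 2.

Finally, $I-Z^{\mathrm T}Z$ is the Schur complement of $B^{-1/2}AB^{-1/2}$ on the risers. Hence

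$$
\lambda_{\min}(S_wA)=\min_{z:\ z_\Gamma\ne0}\ \frac{z^{\mathrm T}Az}{\sum_{i\in\Gamma}z_i^{\mathrm T}D_iz_i}.
$$

Enlarging $\Gamma$ cannot increase this minimum. Enlarging it to all stages gives (6). For odd $w$, enlarging it to all even stages gives the comparison with $G_1$. ∎

**Remark III.3.** Point 2 exceeds the bound of Theorem III.2 with $s=w$ by one. For $r=w-1$ and $N\ge3w$, it exceeds (5) by at most $n+1$, because

$$
\left\lceil\frac{N-2w+1}{w+1}\right\rceil\ge\left\lfloor\frac N{w+1}\right\rfloor-1 .
$$

For fixed $w\ge1$ and any fixed $r\ge w-1$, the smallest worst-case value of $d(PA)/(Nn)$ over $(w,r)$-rules therefore tends to $1/(w+1)$ as $N\to\infty$.

### D. Parametric preconditioners

Yang et al. propose tuning the coefficients in $(I+\alpha_1H_1+\dots+\alpha_{m-1}H_1^{m-1})G_1$. For fixed $\alpha_i\ge0$ this is a $(2m-1,m-1)$-rule. Choosing $\alpha$ after inspecting all of $A$ breaks locality, so it needs a separate argument.

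**Theorem III.4.** Let $\mathcal A\subset\mathbb R^g$ be semialgebraic. Let $P(A;\alpha)$ be rational with denominators nonzero on $\mathcal T_N\times\mathcal A$, and a $(w,r)$-rule for each $\alpha\in\mathcal A$. Let $K>g$ be an integer with $L=\lfloor N/K\rfloor-r\ge h$. Then there is $A\in\mathcal T_N$ such that

$$
d\big(P(A;\alpha)A\big)\ge(K-g)\,n\,q(L)\qquad\text{for every }\alpha\in\mathcal A .
$$

For fixed $g,w,r$, the choice $K=\lfloor\sqrt N\rfloor$ gives $\big(1-O(N^{-1/2})\big)Nn/(w+1)$.

*Proof.* Take $A=A_1\oplus I\oplus\dots\oplus A_K\oplus I$, where $A_k\in\mathcal T_L$ and each identity occupies at least $r$ stages. By (R2) and (R3), the summand $T_k$ of $PA$ belonging to $A_k$ depends only on $(\alpha,A_k)$. For fixed $\alpha$, it comes from an analytic $(w,r)$-rule on $\mathcal T_L$.

Call $k$ *deficient* if $T_k$ has fewer than $nq(L)$ distinct eigenvalues outside $F=\bigcup_{l<k}\sigma(T_l)$. This is a semialgebraic condition on $(\alpha,A_1,\dots,A_k)$. Put $\tau=\dim\mathcal T_L$. For fixed $(\alpha,A_1,\dots,A_{k-1})$, Theorem III.1 shows that the $A_k$ making $k$ deficient form a null set. That set is semialgebraic, so its dimension is at most $\tau-1$.

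We use two standard facts about semialgebraic sets [13]. A projection does not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber.

Fix $g+1$ indices, and add the variables $A_1,\dots,A_K$ to $\alpha$ one at a time. The set on which all these indices are deficient has dimension at most $g+K\tau-(g+1)<K\tau$. The projections of these finitely many sets cannot cover $(\mathcal T_L)^K$.

At a point outside the projections, every $\alpha$ has at most $g$ deficient indices. Each remaining index contributes $nq(L)$ new eigenvalues. ∎

## IV. Time Complexity Analysis

In this section we convert the eigenvalue bounds into iteration counts at a finite tolerance, and then compare costs.

### A. Number of PCG iterations

Distinct eigenvalues may be so close together that PCG converges long before it terminates. An isolated small eigenvalue, however, is known to delay CG [14]. A local rule cannot remove such an eigenvalue if the near-singularity is invisible in each of its windows.

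**Theorem IV.1.** Let $P$ be a $(w,r)$-rule with $N\ge2h$, and put

$$
k=n\,q(N-h)=n\left\lceil\frac{N-w-4r-3}{w+1}\right\rceil .
$$

Let $\|e\|$ denote either the energy norm $(e^{\mathrm T}Ae)^{1/2}$ or the residual norm $\|Ae\|_2$. For every $\varepsilon\in(0,1)$ there is a system $Az=b$, with $A\in\mathcal T_N$ and $b\neq0$, whose PCG iterates from $z^{(0)}=0$ satisfy

$$
\|z-z^{(j)}\|\ge(1-\varepsilon)\|z\|\qquad\text{for all }j\le k .
$$

*Proof.* For $A'\in\mathcal T_{N-h}$ and $t\ge0$, put

$$
A_t=A'\oplus A''_t,\qquad A''_t=(\mathcal L_h+t\,e_he_h^{\mathrm T})\otimes I_n,
$$

where $e_h$ is the last coordinate vector. For $t>0$ this matrix is s.p.d., and (R3) gives $P(A_t)=P'\oplus P''_t$.

The parameter $t$ occurs only at stage $N$, so $P'$ is independent of $t$ by (R2). The map $A'\mapsto P'$ is a $(w,r)$-rule. By Theorem III.1, we can fix $A'$ so that $T'=P'A'$ has $k$ distinct eigenvalues $\lambda_1,\dots,\lambda_k>0$.

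Next, $P''_t$ stays bounded as $t\downarrow0$. Each block in its band depends on a window $W$ of at most $h-1$ stages, so it is unchanged if $A_t$ is replaced by $(A_t)_W$ padded with identity blocks. The padded matrices converge to an s.p.d. matrix, because $W$ cannot contain all $h$ stages of $A''_t$. Continuity of the rule gives the claim. Consequently

$$
\theta_t:=\lambda_{\min}(P''_tA''_t)\le\|P''_t\|_2\,\lambda_{\min}(A''_t)\longrightarrow0 .
$$

Let $v_t$ be an eigenvector for $\theta_t$ with $\|v_t\|=1$. Let $u$ be a sum of eigenvectors of $T'$ for $\lambda_1,\dots,\lambda_k$, scaled to $\|u\|=\varepsilon/2$. Take $z=(u,v_t)$ and $b=A_tz$. In either norm the two summands are orthogonal, and the norm on the first is independent of $t$. Any error within the first $k$ steps thus has squared norm

$$
\|p(T')u\|^2+p(\theta_t)^2,\qquad \deg p\le k,\quad p(0)=1 .
$$

Those $p$ with $\|p(T')u\|\le1$ are uniformly bounded at the $k+1$ fixed nodes $0,\lambda_1,\dots,\lambda_k$. Their coefficients are therefore uniformly bounded, and for small $t$ they all satisfy $p(\theta_t)\ge1-\varepsilon/2$. Every other $p$ gives an error of norm greater than one.

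So every such error has norm at least $1-\varepsilon/2$. Since $\|z\|\le1+\varepsilon/2$, the result follows. ∎

**Remark IV.1.** These systems are ill-conditioned, as the usual CG convergence bound requires. For the family (1) with $N\ge4$, the same proof works with $\mathcal L_2$ in place of $\mathcal L_h$. In that case $P''_t$ is bounded because only the $D_i$ are inverted, and Theorem III.2 supplies the eigenvalues. Hence every $M_{a,m}^{-1}$ can stall for $n(\lfloor N/2\rfloor-1)$ iterations, whereas $S_{2m-1}$ always terminates within $n\lfloor N/(2m)\rfloor+1$.

### B. Complexity of setup and of a single iteration

The treads are inverted independently, at $O(w^2n^3)$ operations each. Forming $S_w$ thus costs $O(Nwn^3)$ operations in total.

Away from the ends, one period of $w+1$ stages contains at most $w^2+4w+1$ nonzero blocks of $S_w$. Take $w=2m-1$ and include the product with $A$. One iteration then needs on average at most

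$$
2m+5-\frac1m\ \le\ 3m+3
$$

block matrix-vector products per stage. The right side is the count in [3] for $M_{1,m}^{-1}$. The $m$-fold asymptotic saving in worst-case iterations therefore costs a larger setup, but no additional average work per iteration.

### C. Comparison with direct factorization

In the GPU model of [3], with order $N$ thread blocks of order $n$ threads each, an iteration takes time of order $n$ at fixed bandwidth. By Theorem IV.1, every $(w,r)$-rule with fixed $w,r$ has worst-case solve time $\Omega(Nn^2)$ in that model. Sequential block Cholesky takes time $O(Nn^3)$. The worst-case speedup is thus $O(n)$ and does not grow with the horizon.

## V. Numerical Values

Table I evaluates the bounds at $N=30$ and $n=20$, the dimensions used in [3]. The entries come from the formulas above. No experiments were run.

**Table I.** Numbers of distinct eigenvalues at half-bandwidth $w=2m-1$.

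| $m$ | $w$ | $M_{1,m}^{-1}$, generic | Wide stair, at most | Lower bound, Thm. III.1 ($r=w-1$) | Lower bound, Thm. III.2 ($s=w$) |
|---|---|---|---|---|---|
| 1 | 1 | 300 | 300 (since $S_1=G_1$) | 300 | 300 |
| 2 | 3 | 300 | 141 | 140 | 140 |
| 3 | 5 | 300 | 101 | 80 | 100 |
| 4 | 7 | 300 | 61 | 60 | 60 |

At these dimensions, Theorem IV.1 gives every $(1,0)$-rule a system on which 260 iterations reduce the residual by less than 1%. The symmetric stair solves every system within 300.

## VI. Conclusion

For even $N\ge4$, the halving obtained in [2], [3] cannot be improved by any continuous, decoupling-preserving preconditioner with the bandwidth and data dependence of the symmetric stair. At half-bandwidth $w\ge1$ and fixed radius $r\ge w-1$, the optimal limiting fraction of distinct eigenvalues in this class is $1/(w+1)$, and the wide stair attains it. Among rational rules satisfying (6), reaching this fraction requires pivots of $w$ stages, so higher polynomial orders alone cannot reach it.

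We do not know whether (R3) can be dropped from Theorem III.1, or whether its leading term is attained when $r<w-1$. The results concern exact arithmetic, with generic eigenvalue counts and worst-case iteration counts. Whether the wide stair is faster on typical robotics problems remains to be measured.

## Appendix

### A. Proof of Lemma II.2

The case $p=0$ is empty. For $p\ge1$, put

$$
f_i(t)=\mathbf 1_{t<a_i}+\mathbf 1_{t<b_i}-\mathbf 1_{t<c_i}-\mathbf 1_{t<e_i},\qquad f=\sum_i m_if_i .
$$

Each $f_i$ is an integer-valued, right-continuous step function with bounded support, and it vanishes outside $U_i$. Its total variation is at most 4. Two sign changes would require total variation at least 6, so $f_i$ changes sign at most once.

The $U_i$ are disjoint, so $f$ changes sign at most $2p-1$ times. Placing a root at each sign change gives a nonzero polynomial $Q$ of degree at most $2p-1$ with $Qf\ge0$.

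By hypothesis,

$$
\int kt^{k-1}f(t)\,dt=\sum_i m_i(a_i^k+b_i^k-c_i^k-e_i^k)=0,\qquad k=1,\dots,2p .
$$

Hence $\int Qf=0$, which forces $f=0$. Every $f_i$ then vanishes, so its downward jumps at $a_i,b_i$ cancel its upward jumps at $c_i,e_i$. This is the claimed equality of multisets. ∎
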